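# The Price of Uniformization in Policy Iteration for Average Reward: An Exponential Separation and Convergence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gosavi (2004) built $Q$-$P$-Learning on policy iteration because that method solves average reward semi-Markov decision problems without uniformizing them. We ask whether avoiding uniformization also saves iterations, and we show that the saving can be exponential. Consider a problem with $n$ states and $N$ state-action pairs in which every policy reaches a fixed state within $K$ jumps on average. Let $\kappa$ be the ratio of the longest to the shortest mean transition time. Policy iteration applied directly stops within $O(nNK\log(K\kappa))$ iterations. The bound previously available, for the uniformized problem, is $O(NK\kappa\log(K\kappa))$. We prove that the exponent of $\log\kappa$ in the first bound and the exponent of $\kappa$ in the second are both optimal. For $K=2$, the direct method runs in polynomial time but is not strongly polynomial, while the uniformized method can take exponential time. We also give a convergence rate that tolerates errors in the $Q$-factors.

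**Keywords:** semi-Markov decision problems, average reward, policy iteration, uniformization

## 1. Introduction

A semi-Markov decision problem (SMDP) is a Markov decision problem (MDP) whose transitions take unequal amounts of time. Under the average reward criterion, the transformation of Schweitzer (1971), usually called uniformization, converts an SMDP into an equivalent MDP. Policy iteration can be run on either problem. Its use for SMDPs is classical (Jewell, 1963; Howard, 1971; Puterman, 1994).

Gosavi (2004) prefers the direct route because uniformization uses the transition probabilities, which a model-free learner lacks. His $Q$-$P$-Learning alternates simulation-based evaluation with policy improvement, and each such cycle is called a phase. He does not bound the number of phases. One might expect the choice of route to have little effect on this number, since uniformization preserves the average reward and the set of improving actions of every policy.

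For MDPs the number of phases is well studied. Ye (2011) proved that policy iteration is strongly polynomial at a fixed discount factor. Hansen, Miltersen, and Zwick (2013) and Scherrer (2016) sharpened his bound. For average reward, Feinberg and Huang (2013) and Akian and Gaubert (2013) obtained strongly polynomial bounds when one state is revisited quickly under all policies. Without such an assumption, exponentially many phases may be needed (Fearnley, 2010), even with deterministic transitions (Zhong & Ye, 2026). Murthy, Moharrami, and Srikant (2023) analyze approximate policy iteration for average reward MDPs.

For SMDPs, Gluzman (2022) gives a bound on a single policy improvement, and Yu, Wan, and Sutton (2025) prove convergence of learning algorithms based on value iteration. To our knowledge, the best available bound on the number of phases under a return-time assumption comes from uniformizing and applying the result of Akian and Gaubert. It grows at least linearly in the ratio $\kappa$ of the longest to the shortest mean transition time. This ratio is large whenever a model mixes fast events with slow ones.

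We determine how the number of phases depends on $\kappa$ along both routes. Table 1 summarizes the results.

*Table 1.* Worst-case number of phases. The last column holds for every $\epsilon\in(0,1)$ and every polynomial.

| Route | Upper bound | Bound that is impossible |
|---|---|---|
| Uniformized | $O(NK\kappa\log(K\kappa))$ (Akian & Gaubert, 2013) | $\mathrm{poly}(N,K)\,\kappa^{1-\epsilon}$ (Theorem 1) |
| Direct | $O(nNK\log(K\kappa))$ (Theorem 2) | $\mathrm{poly}(N,K)\,(\log 2\kappa)^{1-\epsilon}$ (Theorem 4) |

Section 2 fixes the notation and describes the two algorithms. Section 3 studies an SMDP on which uniformization causes an exponential slowdown. Section 4 analyzes the direct algorithm, with and without evaluation errors, and Section 5 concludes. The appendices prove the lower bound for the direct algorithm.

## 2. The semi-Markov decision framework

The SMDP has $n$ states and $N$ state-action pairs. Action $a$ in state $i$ earns expected reward $r(i,a)$, takes expected time $y(i,a)>0$, and leads to state $j$ with probability $p(i,a,j)$. We write

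$$\kappa=\frac{y_{\max}}{y_{\min}},\qquad \Delta=\max_{i,a}\frac{r(i,a)}{y(i,a)}-\min_{i,a}\frac{r(i,a)}{y(i,a)}.$$

Policies are stationary and deterministic. Inequalities between vectors are componentwise, and a scalar in such an inequality stands for a constant vector. We use a quantitative form of Assumption A of Gosavi (2004).

*Assumption A(K):* There is a state $s$ such that, under every policy and from every state, the expected number of jumps until the next visit to $s$ is at most $K$. Here $K\ge2$ is an integer.

The assumption counts jumps and places no restriction on their duration. It holds, for example, if $p(i,a,s)\ge 1/K$ for all $(i,a)$.

For a policy $\pi$, let $P_\pi$ be its transition matrix with column $s$ replaced by zeros, and let $G_\pi=\sum_{t\ge0}P_\pi^t$. The row sums of $G_\pi$ are at most $K$. The expected reward and time until the next visit to $s$ are $R_\pi=G_\pi r_\pi$ and $T_\pi=G_\pi y_\pi$, so $y_{\min}\le T_\pi\le Ky_{\max}$. The average reward, value function, and $Q$-factors of $\pi$ are

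$$\rho_\pi=\frac{R_\pi(s)}{T_\pi(s)},\qquad h_\pi=R_\pi-\rho_\pi T_\pi, \tag{1}$$

$$Q_\pi(i,a)=r(i,a)-\rho_\pi y(i,a)+\sum_j p(i,a,j)h_\pi(j). \tag{2}$$

Thus $h_\pi(s)=0$ and $Q_\pi(i,\pi(i))=h_\pi(i)$. We call $Q_\pi(i,a)-h_\pi(i)$ the *advantage* of action $a$, and we put $\rho^*=\max_\pi\rho_\pi$.

### 2.1. Uniformization

For $0<\eta\le y_{\min}$, the uniformized MDP has rewards $r(i,a)/y(i,a)$. At each step it makes a jump of the SMDP with probability $\eta/y(i,a)$ and otherwise stays in place. Substitution in the evaluation equations shows that $\pi$ has average reward $\rho_\pi$ and value function $h_\pi/\eta$ in this MDP. The quantity that its policy improvement step maximizes in state $i$ is therefore

$$\frac{h_\pi(i)}{\eta}+\rho_\pi+\frac{Q_\pi(i,a)-h_\pi(i)}{y(i,a)}.$$

### 2.2. Policy iteration

Both algorithms can now be stated in terms of the SMDP. A subscript $k$ abbreviates $\pi_k$.

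*Step 1*: Choose any policy $\pi_1$, and let $k=1$.

*Step 2*: Compute $\rho_k$, $h_k$, and $Q_k$.

*Step 3*: In every state $i$, let $\pi_{k+1}(i)$ maximize

$$Q_k(i,a)-h_k(i)\qquad\text{(direct rule)}, \tag{3}$$

or

$$\frac{Q_k(i,a)-h_k(i)}{y(i,a)}\qquad\text{(uniformized rule)}. \tag{4}$$

Keep the action $\pi_k(i)$ if it is a maximizer.

*Step 4*: Stop if no action has changed. Otherwise increase $k$ by one and return to Step 2.

*Comment 1.* Rule (3) gives the algorithm in Section 3.1 of Gosavi (2004), which $Q$-$P$-Learning imitates. Rule (4) gives policy iteration on the uniformized MDP, whatever the value of $\eta$. It is also the per-unit-time test used by Howard (1971).

*Comment 2.* Akian and Gaubert (2013, Corollaries 15 and 16) prove the following. If an MDP has a state whose mean return time is at most $K'$ from every state and under every policy, then policy iteration stops within $O(NK'\log K')$ phases. With $\eta=y_{\min}$, each jump takes at most $\kappa$ uniformized steps on average, so we may take $K'=K\kappa$. This gives the first upper bound in Table 1.

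## 3. Case study

We construct an SMDP in which rule (4) increments a binary counter once per phase. Each state of the counter has one action that makes a large gain but takes a long time. The rule postpones this action as long as a less significant bit offers a small, quick gain.

### 3.1. Literature overview

Melekopoglou and Condon (1994) built counters from averaging states for algorithms that change one action per phase. Postponing a switch by offering a stream of competing improvements is the idea behind the deceleration lanes of Friedmann (2009) and Fearnley (2010). We use both ideas. By Comment 2, however, no MDP with bounded return times can make Step 3 count for exponentially many phases. The delay must therefore come from the transition times.

### 3.2. SMDP model

Fix integers $m\ge2$ and $K\ge2$, and put

$$\gamma=1-\frac{3}{2K},\qquad \mu=\frac{1}{2Km},\qquad \theta_j=(2/\gamma)^j.$$

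The states are $s$ and $A_j,O_j,L_j$ for $0\le j<m$. A move to $H_j$ means a move to $A_j$ or $O_j$ with equal probability, and $h(H_j)$ denotes the average of $h(A_j)$ and $h(O_j)$. We set $H_m=L_m=s$.

Table 2 lists the actions outside $s$. Each action moves

- to its *target* with probability $\gamma$,
- to each of $H_0,\dots,H_{m-1}$ with probability $\mu$, and
- to $s$ with the remaining probability $1/K$.

There is one modification. Under $\mathrm{wait}(l)$, a part $\mu/\theta_l$ of the probability $\mu$ assigned to $H_l$ is redirected to $L_l$.

*Table 2.* Actions outside $s$, for $0\le j<m$ and $0\le l<m$.

| State | Action | Target | Reward | Time |
|---|---|---|---|---|
| $L_j$ | only action | $H_{j+1}$ or $L_{j+1}$, equally likely | $0$ | $1$ |
| $A_j$ | $\mathrm{wait}(l)$ | $L_{j+1}$ | $\mu$ | $l+1$ |
| $A_j$ | go | $H_{j+1}$ | $0$ | $(2j+1)\theta_j/\mu$ |
| $O_j$ | $\mathrm{wait}(l)$ | $H_{j+1}$ | $\mu$ | $l+1$ |
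| $O_j$ | go | $L_{j+1}$ | $2\theta_j$ | $(2j+1)\theta_j/\mu$ |

For $1\le t<2^m$, write $t=\sum_j b_j2^j$ in binary, with $b_m=0$. Let $h^t$ be the solution $h$ of the linear system $h(s)=0$,

$$\begin{aligned}h(L_j)&=c_j+\theta_jb_{j+1},\\ h(A_j)&=c_j+2\theta_j\min(b_j,b_{j+1}),\\ h(O_j)&=c_j+2\theta_j\max(b_j,b_{j+1}),\end{aligned} \tag{5}$$

where $c_j=\gamma h(L_{j+1})+\mu\sum_{l<m}h(H_l)$. The coefficients in $c_j$ are nonnegative and sum to $1-1/K$. Hence the solution is unique, and $0\le h^t\le2K\theta_{m-1}$.

State $s$ has two actions. Action *stay* has reward $0$, takes time $1$, and returns to $s$. Action *enter* moves to $O_{m-1}$ or $s$ with equal probability. It takes time $y_{\max}=(2m-1)\theta_{m-1}/\mu$ and has reward $-\frac12h^{t^*}(O_{m-1})$, where $t^*=2^{m-1}-1$.

### 3.3. Results

**Theorem 1.** *This SMDP has $3m+1$ states and at most $m+1$ actions per state. It satisfies Assumption A(K), and $\kappa\le4Km^2(2/\gamma)^{m-1}$. From a suitable initial policy, the first $2^{m-1}$ policies produced by the uniformized rule are distinct and have average reward $0$, although*

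$$\rho^*\ge\frac{\Delta}{4mK^2}>0.$$

*Remark 1.* For $K=2$, the data have bit length polynomial in $m$, so the uniformized algorithm is not a polynomial-time algorithm. By Theorem 2 below, the direct algorithm solves the same instance in $O(m^4)$ phases.

*Remark 2.* For $K=m$, we have $\kappa=\Theta(m^32^m)$. The number of phases is then $\Omega(\kappa/\log^3\kappa)$, while $N$ and $K$ are polylogarithmic in $\kappa$. So the exponent of $\kappa$ in Comment 2 cannot be lowered.

**Proof of Theorem 1:** Every action leads to $s$ with probability at least $1/K$, and $y_{\min}=1$. This gives Assumption A(K) and the bound on $\kappa$.

We first compute the advantages obtained by using $h^t$ and $\rho=0$ in (2). From (5),

$$h^t(H_j)-h^t(L_j)=\theta_jb_j,\qquad 0\le j\le m. \tag{6}$$

Since $\gamma\theta_{j+1}=2\theta_j$, using the target $H_{j+1}$ in place of $L_{j+1}$ adds $2\theta_jb_{j+1}$ to a $Q$-factor. The reward and the redirection of $\mathrm{wait}(l)$ together add $\mu(1-b_l)$. Therefore the action at $L_j$ has advantage zero, and

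$$\begin{aligned}Q(A_j,\mathrm{wait}(l))&=c_j+\mu(1-b_l),& Q(A_j,\mathrm{go})&=c_j+2\theta_jb_{j+1},\\ Q(O_j,\mathrm{wait}(l))&=c_j+2\theta_jb_{j+1}+\mu(1-b_l),& Q(O_j,\mathrm{go})&=c_j+2\theta_j.\end{aligned}$$

Put $\chi=b_{j+1}$ at $A_j$ and $\chi=1-b_{j+1}$ at $O_j$. Subtracting (5), we find that at both states the advantages are

$$\mathrm{go}:\ 2\theta_j\chi(1-b_j),\qquad \mathrm{wait}(l):\ \mu(1-b_l)-2\theta_j\chi b_j. \tag{7}$$

Whenever the test quantity (4) is positive, it equals $\mu/(j+\frac12)$ for go and $\mu/(l+1)$ for $\mathrm{wait}(l)$.

Let $t<2^m-1$, and let $z$ be the position of the lowest zero bit of $t$. Passing to $t+1$ flips exactly the bits $0,\dots,z$. Primes will refer to $t+1$, so $b'_z=1$. We claim that (4) has a unique maximizer at $A_j$ and at $O_j$, and that this action has advantage zero under $h^{t+1}$.

*Case 1: $\chi=0$.* The maximizer is $\mathrm{wait}(z)$. If $\chi'=1$, then bit $j+1$ has flipped, so $b'_j=0$. Hence $\chi'b'_j=0$, as required by (7).

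*Case 2: $\chi=1$, $b_j=0$, and $z<j$.* The maximizer is $\mathrm{wait}(z)$, because $z+1<j+\frac12$. Here $b'_j=0$.

*Case 3: $\chi=1$, $b_j=0$, and $z=j$.* The maximizer is go, and $b'_j=1$.

*Case 4: $\chi=1$ and $b_j=1$.* All wait actions have negative advantage, so the maximizer is go. Either $b'_j=1$, or bit $j+1$ has flipped and $\chi'=0$.

This proves the claim. Let $\pi$ use these maximizers, together with stay at $s$. Then $\rho_\pi=0$, and the claim says that $h^{t+1}$ solves the evaluation equations of $\pi$. Hence $h_\pi=h^{t+1}$. The actions of $\pi$ have nonnegative advantage under $h^t$, so $h^{t+1}-h^t\ge P_\pi(h^{t+1}-h^t)$. Iterating gives $h^{t+1}\ge h^t$. In particular, enter has nonpositive advantage under $h^t$ for all $t\le t^*$.

Let $\pi_1$ use stay at $s$, go at $O_0$, and $\mathrm{wait}(0)$ at all the other states $A_j$ and $O_j$. By (7), its value function is $h^1$. By induction, $\pi_t$ uses stay and has value function $h^t$ for all $t\le t^*+1=2^{m-1}$. These policies are distinct by (6).

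It remains to bound $\rho^*$. From $t^*$ to $t^*+1$, the bit $b_{m-1}$ changes to one and $c_{m-1}$ does not decrease. By (5), the value of $O_{m-1}$ rises by at least $2\theta_{m-1}$. Replacing stay by enter in $\pi_{t^*+1}$ therefore gives a policy with $R(s)\ge\theta_{m-1}$, so

$$\rho^*\ge\frac{\theta_{m-1}}{Ky_{\max}}\ge\frac{\mu}{2mK}.$$

All ratios $r/y$ lie in $[-K\mu,2\mu]$. Thus $0<\Delta\le2K\mu$, and the theorem follows. □

## 4. Convergence analysis

We now turn to the direct rule. Throughout this section Assumption A(K) holds, and

$$\Lambda=\log_2(4K\kappa).$$

All constants implied by the $O$-notation are absolute.

**Theorem 2.** *From any initial policy, the direct rule stops at an optimal policy within $O(NK\Lambda\min\{n,\Lambda\})$ phases.*

To allow for evaluation errors, call a sequence of policies *$\delta$-greedy* if, for all $k$ and $i$,

$$Q_k(i,\pi_{k+1}(i))\ge\max\Big\{h_k(i),\ \max_aQ_k(i,a)-\delta\Big\}. \tag{8}$$

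The direct rule gives a $0$-greedy sequence, if its last policy is repeated forever.

**Theorem 3.** *Let $0<\epsilon\le\Delta$ and $0\le\delta\le\epsilon y_{\min}/(8K^2\kappa)$. In any $\delta$-greedy sequence, $\rho_k\ge\rho^*-\epsilon$ for all $k$ beyond*

$$O\big(K\Lambda(\Lambda+\log(\Delta/\epsilon))\big).$$

The dependence of Theorem 2 on the transition times cannot be removed.

**Theorem 4.** *For all integers $b\ge2$ and $m\ge1$, there is an SMDP satisfying Assumption A(2), with*

$$N=O(bm^2),\qquad \log\kappa=O\big((5b)^mm^2\log(bm)\big),$$

*on which the direct rule takes at least $b^m$ phases from a suitable initial policy.*

*Remark 3.* Suppose that each phase of $Q$-$P$-Learning estimates the $Q$-factors to within $\delta/4$. Let a state adopt the action with the best estimate only when that estimate exceeds the current action's estimate by more than $\delta/2$. Then (8) holds. For this version of the algorithm, Theorem 3 gives a sufficient number of phases with no explicit dependence on the numbers of states and actions.

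*Remark 4.* If $y(i,a)$ depends only on $i$, the two rules coincide. Theorem 2 is then a result about ordinary policy iteration on the uniformized MDP, whose return times can be of order $\kappa$. For these MDPs it improves the dependence on $\kappa$ in Comment 2 exponentially.

*Remark 5.* Theorem 4 with $b=2$ gives $2^{\Omega(\sqrt N)}$ phases. Hence the strong polynomiality proved for MDPs by Feinberg and Huang (2013) and Akian and Gaubert (2013) fails for SMDPs. Choosing $b$ with $(5b)^{1-\epsilon}<b$ and letting $m$ grow gives the last entry of Table 1.

The proof of Theorem 4 is in the appendices. The difficulty in Theorems 2 and 3 is that a small increase in $\rho_k$ can lower $h_k$ sharply at states that lead to long transitions. We therefore follow a vector of secant slopes, which turns out to be monotone.

Tracking values and slopes of a parametric problem is familiar from the Newton–Dinkelbach method (Radzik, 1992; Dadush, Koh, Natura, & Végh, 2020). That method solves the parametric problem completely at each step, whereas here the parameter moves after a single improvement. The final elimination of actions follows Ye (2011).

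### 4.1. A monotone vector

For real $\alpha$, let $V_\alpha=\max_\pi(R_\pi-\alpha T_\pi)$, componentwise. This is the value of a stochastic shortest path problem in which all policies terminate. For such problems, one policy attains the maximum in all components, and $V_\alpha$ solves the Bellman equation (Bertsekas & Tsitsiklis, 1996, Section 2.2). In particular,

$$c_\alpha(i,a)=V_\alpha(i)-r(i,a)+\alpha y(i,a)-\sum_{j\ne s}p(i,a,j)V_\alpha(j)\ge0.$$

Writing $c_{\alpha,\pi}(i)=c_\alpha(i,\pi(i))$, we obtain

$$V_\alpha-(R_\pi-\alpha T_\pi)=G_\pi c_{\alpha,\pi}. \tag{9}$$

Each component of $V_\alpha$ is convex in $\alpha$. For $\alpha<\beta$, the secant slope satisfies

$$y_{\min}\le Z_{\alpha,\beta}:=\frac{V_\alpha-V_\beta}{\beta-\alpha}\le Ky_{\max}. \tag{10}$$

Put $f(\alpha)=V_\alpha(s)$. Since $f(\rho^*)=0$,

$$y_{\min}(\rho^*-\alpha)\le f(\alpha)\le Ky_{\max}(\rho^*-\alpha)\qquad\text{for }\alpha\le\rho^*. \tag{11}$$

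For $\alpha<\rho_k$, define

$$z_{\alpha,k}=\frac{V_\alpha-h_k}{\rho_k-\alpha}=T_k+\frac{G_kc_{\alpha,\pi_k}}{\rho_k-\alpha}\ \ge\ T_k, \tag{12}$$

where the second expression comes from (9).

**Lemma 1.** *In a $\delta$-greedy sequence, $\rho_{k+1}\ge\rho_k$, and $z_{\alpha,k+1}\le z_{\alpha,k}$ for every $\alpha<\rho_k$. Moreover, if $\alpha<\beta\le\rho_k$ and the policy $\sigma$ attains $V_\beta$, then for all $t\ge0$,*

$$z_{\alpha,k+t}\le Z_{\alpha,\beta}+P_\sigma^tz_{\alpha,k}+\frac{K\delta}{\rho_k-\alpha}.$$

**Proof:** Let $q(i)=Q_k(i,\pi_{k+1}(i))$ and $v=R_{k+1}-\rho_kT_{k+1}$. The evaluation equations give $v-h_k=G_{k+1}(q-h_k)$. Since $q\ge h_k$, it follows that $v\ge q\ge h_k$. At $s$ this says $(\rho_{k+1}-\rho_k)T_{k+1}(s)\ge0$, so $\rho_{k+1}\ge\rho_k$.

Replacing $\rho_{k+1}$ by $\rho_k$ in the second expression of (12) can only increase it. Thus

$$z_{\alpha,k+1}\le\frac{V_\alpha-v}{\rho_k-\alpha}\le\frac{V_\alpha-q}{\rho_k-\alpha}\le z_{\alpha,k}. \tag{13}$$

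By (8), $q\ge r_\sigma-\rho_ky_\sigma+P_\sigma h_k-\delta$. Also $V_\alpha=c_{\alpha,\sigma}+r_\sigma-\alpha y_\sigma+P_\sigma V_\alpha$. Substituting both in (13) gives

$$z_{\alpha,k+1}\le y_\sigma+\frac{c_{\alpha,\sigma}+\delta}{\rho_k-\alpha}+P_\sigma z_{\alpha,k}.$$

Since $V_\beta=r_\sigma-\beta y_\sigma+P_\sigma V_\beta$, the vector $Z=Z_{\alpha,\beta}$ satisfies

$$Z=y_\sigma+\frac{c_{\alpha,\sigma}}{\beta-\alpha}+P_\sigma Z. \tag{14}$$

We subtract, using $c_{\alpha,\sigma}\ge0$ and $\beta\le\rho_k$, to obtain

$$z_{\alpha,k+1}-Z\le P_\sigma(z_{\alpha,k}-Z)+\frac{\delta}{\rho_k-\alpha}.$$

The last assertion follows by iteration, because $\rho_k$ is nondecreasing, $Z\ge0$, and the row sums of $G_\sigma$ are at most $K$. □

**Lemma 2.** *With $\sigma$ and $Z$ as above, $P_\sigma^{2K}\mathbf 1\le\frac12\mathbf 1$ and $P_\sigma^{2nK}Z\le\frac12Z$.*

**Proof:** If $u\ge0$, $P_\sigma u\le u$, and $G_\sigma u\le Cu$, then $(t+1)P_\sigma^tu\le G_\sigma u\le Cu$. The first assertion follows with $u=\mathbf 1$ and $C=K$.

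For the second, (14) gives $P_\sigma Z\le Z$. Consider the chain of $\sigma$, killed when it jumps to $s$. Let $F(i,j)$ be the probability that, starting at $i$, it is at $j$ at some time $t\ge0$. Then $G_\sigma(i,j)=F(i,j)G_\sigma(j,j)\le KF(i,j)$. The values of $Z$ along this chain, taken as zero after killing, form a nonnegative supermartingale. Optional stopping gives $F(i,j)Z(j)\le Z(i)$. Summing over $j$ yields $G_\sigma Z\le nKZ$, so we may take $u=Z$ and $C=nK$. □

### 4.2. Stages

We divide the run into stages for the purpose of analysis. Call a pair $(\alpha,k)$ *admissible* if $\alpha<\rho_k$ and $z_{\alpha,k}\le4Ky_{\max}$. Since $z_{\alpha,k}(s)=f(\alpha)/(\rho_k-\alpha)$, inequality (11) shows that an admissible pair satisfies

$$\rho_k-\alpha\ge\frac{\rho^*-\alpha}{4K\kappa}. \tag{15}$$

A *stage* starts from an admissible pair for which

$$\frac{K\delta}{\rho_k-\alpha}\le\frac{y_{\min}}2. \tag{16}$$

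Put $\alpha'=(\alpha+\rho_k)/2$ and $Z=Z_{\alpha,\alpha'}$. The stage ends at $(\alpha',k')$, where $k'$ is the first index $k'\ge k$ with $z_{\alpha,k'}\le2Z$.

Let $\sigma$ attain $V_{\alpha'}$. By Lemma 1, (10), and (16), the stage has ended by phase $k+t$ if $P_\sigma^tz_{\alpha,k}\le Z/2$. Suppose that $z_{\alpha,k}\le MZ$ with $M\ge1$. The two parts of Lemma 2 then give

$$k'-k\le\min\big\{2K\lceil\Lambda+1\rceil,\ 2nK\lceil\log_2(2M)\rceil\big\}. \tag{17}$$

Because $V_{\alpha'}\le V_\alpha$ and $\rho_{k'}\ge\rho_k$,

$$z_{\alpha',k'}\le\frac{\rho_{k'}-\alpha}{\rho_{k'}-\alpha'}\,z_{\alpha,k'}\le2z_{\alpha,k'}\le4Z. \tag{18}$$

So $(\alpha',k')$ is again admissible.

**Lemma 3.** *If $J$ consecutive stages lead from $(\alpha_0,k_0)$ to $(\alpha_J,k_J)$, then*

$$\rho^*-\alpha_J\le K\kappa\,(0.9)^{(J-\Lambda)/2}(\rho^*-\alpha_0).$$

**Proof:** Consider one stage, and put $d=\rho_k-\alpha$ and $d'=\rho_{k'}-\alpha'$. We always have $d'\ge d/2$. If $f(\alpha')>0.9f(\alpha)$, then $Z(s)<f(\alpha)/(5d)$. In that case

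$$\rho_{k'}-\alpha=\frac{f(\alpha)}{z_{\alpha,k'}(s)}\ge\frac{f(\alpha)}{2Z(s)}>\frac{5d}2,$$

and so $d'>2d$.

Suppose that $F$ of the $J$ stages have $f(\alpha')\le0.9f(\alpha)$. The initial and final values of $d$ then satisfy $d_J\ge2^{J-2F}d_0$. On the other hand, (15) gives $d_J\le\rho^*-\alpha_0\le2^\Lambda d_0$. Hence $F\ge(J-\Lambda)/2$. Since $f$ is decreasing, $f(\alpha_J)\le(0.9)^Ff(\alpha_0)$, and (11) completes the proof. □

### 4.3. Proofs of the upper bounds

**Proof of Theorem 3:** Let $\alpha_0=\min(r/y)-\Delta$. Every policy satisfies $\min(r/y)\,T_\pi\le R_\pi\le\max(r/y)\,T_\pi$. Therefore

$$V_{\alpha_0}\le2\Delta Ky_{\max},\qquad h_1\ge-\Delta Ky_{\max},\qquad \Delta\le\rho_1-\alpha_0\le\rho^*-\alpha_0\le2\Delta.$$

So $(\alpha_0,1)$ is admissible. While $\rho^*-\alpha>\epsilon$, inequality (15) and the bound on $\delta$ imply (16), and another stage can be started. By Lemma 3, we reach $\rho^*-\alpha\le\epsilon$ within $O(\Lambda+\log(\Delta/\epsilon))$ stages. Each stage lasts $O(K\Lambda)$ phases by (17). From then on, $\rho_k>\alpha\ge\rho^*-\epsilon$. □

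**Proof of Theorem 2:** Now $\delta=0$, so (16) always holds. Put $D_k=\max_ic_{\rho^*}(i,\pi_k(i))$. By (9),

$$C_k:=G_kc_{\rho^*,\pi_k}=V_{\rho^*}-h_k+(\rho^*-\rho_k)T_k, \tag{19}$$

and $D_k\le\max_iC_k(i)\le KD_k$. Note that $C_k(s)=(\rho^*-\rho_k)T_k(s)$. If $D_k=0$, then $\rho_k=\rho^*$ and $h_k=V_{\rho^*}$. No action then has positive advantage, and the algorithm stops. We need two facts.

First, let $(\alpha,k)$ be admissible and $l\ge k$. By (19), (12), and Lemma 1,

$$C_l\le(\rho_l-\alpha)z_{\alpha,l}+(\rho^*-\rho_l)T_l\le(\rho^*-\alpha)z_{\alpha,k}.$$

Hence

$$D_l\le4Ky_{\max}(\rho^*-\alpha)\qquad\text{for all }l\ge k. \tag{20}$$

Second, if $D_k>0$ and $\hat\alpha_k=\rho^*-2KD_k/y_{\min}$, then $(\hat\alpha_k,k)$ is admissible. Indeed, the formula for $C_k(s)$ gives $\rho^*-\rho_k\le KD_k/y_{\min}$, so $\rho_k-\hat\alpha_k\ge KD_k/y_{\min}$. By (10) and (19),

$$V_{\hat\alpha_k}-h_k\le Ky_{\max}(\rho^*-\hat\alpha_k)+KD_k.$$

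Dividing, we get $z_{\hat\alpha_k,k}\le2Ky_{\max}+y_{\min}$.

*Elimination of actions.* Choose $J=O(\Lambda)$ such that $8K^3\kappa^2(0.9)^{(J-\Lambda)/2}<1$. We group the run into rounds of $J$ stages, beginning a new round as long as the current phase $k$ has $D_k>0$. The round starts from $(\alpha,k)$, where $\alpha$ is the larger of $\hat\alpha_k$ and the final $\alpha$ of the previous round, if there was one. Both candidates are admissible with $k$.

By Lemma 3 and (20), we have $D_l<D_k$ at every phase $l$ from the end of the round onward. A state-action pair that attains $D_k$ is therefore never used again. So there are at most $N$ rounds. The first bound in (17) now gives $O(NK\Lambda^2)$ phases.

*The bound that is linear in $\Lambda$.* Number all stages consecutively, and let $Z_j$ be the secant vector of stage $j$. The intervals $[\alpha,\alpha']$ move to the right. By convexity, $Z_j$ is therefore componentwise nonincreasing in $j$.

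In the first stage of a round, we may use $M_j=4K\kappa$ in (17). In any other stage, (18) allows

$$M_j=4\prod_i\frac{Z_{j-1}(i)}{Z_j(i)}.$$

By (10), the binary logarithms of these products sum over $j$ to at most $n\log_2(K\kappa)$. Hence

$$\sum_j\lceil\log_2(2M_j)\rceil\le4NJ+N\Lambda+n\Lambda=O(N\Lambda).$$

The second bound in (17) gives $O(nNK\Lambda)$ phases. □

## 5. Conclusions

Uniformization leaves the solution of an SMDP unchanged, but it can slow policy iteration exponentially. Up to polynomial factors in $N$ and $K$, the worst-case number of phases has exponent one in $\log\kappa$ under the direct rule and exponent one in $\kappa$ under the uniformized rule. The direct rule, which Gosavi (2004) chose because it suits model-free learning, thus has the better worst-case guarantee even when the model is known.

We have not determined the best polynomial factors in $N$ and $K$. Also, Theorem 3 counts phases and takes the accuracy of each evaluation as given. Finding the least total simulation effort is a topic for further research.

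## A. Appendices

The notation introduced here is local to the appendices. We first work over the field of rational functions of an indeterminate $\lambda$, ordered by their values as $\lambda\to+\infty$. The degree of a rational function is the degree of its numerator minus that of its denominator, and $\deg0=-\infty$. If $\deg u<\deg v$, then $u+v$ has the sign and the degree of $v$. At the end we replace $\lambda$ by an integer.

### A.1. Staircase networks

The recursion below drives a smaller problem repeatedly through its range of parameters. This device is familiar from lower bounds for parametric shortest paths (Carstensen, 1983).

A *network* is a finite acyclic decision process with two terminal nodes, $\mathsf A$ and $\mathsf B$, and a designated output node. Each action has a reward and a distribution over next nodes. The *height* of a node is the length of the longest path from it to a terminal.

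Let $\varphi_i(x)$ be the optimal total reward from node $i$ when the terminals $\mathsf A$ and $\mathsf B$ have values $-x$ and $0$. We write $\varphi$ for this function at the output. If the terminals have values $u_A$ and $u_B$ instead, then node $i$ has value $u_B+\varphi_i(u_B-u_A)$.

Fix an integer $L\ge2$. For integers $d_1<\dots<d_w$, put $d_0=-\infty$ and

$$I_k=\{x>0: d_{k-1}<\deg x<d_k\}\quad(1\le k\le w),\qquad I_{w+1}=\{x:x>\lambda^{d_w}\}.$$

A network is a *staircase with steps $d_1,\dots,d_w$* if it satisfies three conditions.

*Condition 1.* Every $\varphi_i$ is affine on each of $I_1,\dots,I_{w+1}$.

*Condition 2.* For $k\le w$, we have $\varphi(x)=v_k-\tau_kx$ on $I_k$, where $v_k,\tau_k>0$ and $\deg v_k-\deg\tau_k=d_k$. On $I_{w+1}$, $\varphi=0$.

*Condition 3.* We have $d_1=L$ and $\deg v_1=0$. For $1\le k<w$, we have $d_{k+1}\ge d_k+L$ and $\deg v_{k+1}\le\deg v_k-L$.

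The *range* of the staircase is $E=-\deg\tau_w$. The conditions imply $L\le d_w\le E$, $\deg\tau_k\ge-E$, and $d_w-E=\deg v_w\le\deg v_k\le0$.

**Lemma 4.** *Let $b\ge2$. A staircase with $w$ steps and range $E$ can be extended to one with $b(w+1)-1$ steps and range at most $5bE$. The extension adds $4b+1$ actions and increases the height of the output by three.*

**Proof:** Put $d=d_w$, $X=2\lambda^d$, and $\Pi=d+2E$. For $0\le p<b$, let $a_p=\lambda^{-p\Pi}$. Let $e_p=\lambda^{-2E}a_p$ for $p<b-1$, and $e_{b-1}=0$.

Introduce two new terminals, and give each old terminal $b$ actions. Action $p$ has reward $-pX$. At the old $\mathsf A$, it leads to the new $\mathsf A$ with probability $a_p$. At the old $\mathsf B$, it does so with probability $e_p$. Otherwise it leads to the new $\mathsf B$. The old terminals now have values

$$u_A=\max_p(-pX-a_px),\qquad u_B=\max_p(-pX-e_px),$$

and the old output has value $U=u_B+\varphi(x')$, where $x'=u_B-u_A$.

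Next add $b$ gates. Gate $p$ chooses between the new $\mathsf B$, with reward $0$, and the old output, with reward $pX$. The new output has one action, with reward $0$, which leads to gate $p$ with probability $\omega_p$. Here $\omega_p=\lambda^{-2Ep}$ for $p\ge1$, and $\omega_0$ is the remaining probability. The new output has value

$$\sum_{p}\omega_p\max(U+pX,0).$$

At the old $\mathsf A$, action $p+1$ beats action $p$ exactly when $x>X/(a_p-a_{p+1})$. This threshold has degree $p\Pi+d$. At the old $\mathsf B$, the corresponding threshold has degree $(p+1)\Pi$. Both sequences of thresholds increase with $p$.

We claim that the new steps are the numbers $p\Pi+d_k$, for $0\le p<b$ and $1\le k\le w$, together with $p\Pi$, for $1\le p<b$.

*Case 1: $x$ lies in the interval that ends at $p\Pi+d_k$.* Both old terminals choose action $p$, so $x'=(a_p-e_p)x\in I_k$. Thus $U+pX=v_k-\tau x$, where

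$$\tau=\tau_k(a_p-e_p)+e_p,\qquad \deg\tau=\deg\tau_k-p\Pi.$$

Since $\deg(\tau x)<\deg v_k<d$, we have $0<U+pX<X$. The output is therefore

$$\sum_{q\ge p}\omega_q\big(v_k+(q-p)X-\tau x\big).$$

Its intercept has degree $-2Ep+\deg v_k$, because $d-2E<\deg v_k$. Its slope has degree $-2Ep+\deg\tau_k-p\Pi$. These degrees differ by $p\Pi+d_k$.

*Case 2: $p\Pi+d<\deg x<(p+1)\Pi$, with $p<b-1$.* The old $\mathsf A$ chooses $p+1$ and the old $\mathsf B$ chooses $p$. Hence $x'=X-(e_p-a_{p+1})x$. Since $\deg(e_px)<d$, we have $x'>\lambda^d$ and $U=-pX-e_px$. The output is

$$\sum_{q>p}\omega_q\big((q-p)X-e_px\big).$$

Its intercept has degree $-2E(p+1)+d$, and its slope has degree $-2E(p+2)-p\Pi$. These degrees differ by $(p+1)\Pi$.

*Case 3: $x>\lambda^{(b-1)\Pi+d}$.* Both old terminals choose $b-1$, and $x'=a_{b-1}x>\lambda^d$. So $U=-(b-1)X$, and every gate has value zero.

In each case $u_A$ and $u_B$ are affine in $x$, the point $x'$ stays in one old interval, and each gate has a fixed optimal action. This proves Conditions 1 and 2.

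For fixed $p$, the intercept degrees in Case 1 fall from $-2Ep$ to $-2Ep+d-E$, by at least $L$ at a time. If $p<b-1$, the next two are $-2Ep+d-2E$ and $-2E(p+1)$, which are further drops of $E$ and $d$. The new gaps between steps are $2E$ and $L$. So Condition 3 holds.

Finally, the new range is $E+(b-1)(2E+\Pi)\le5bE$. □

### A.2. Proof of Theorem 4

Take $L=3m+3$. Begin with a single node having two actions. One leads to $\mathsf B$ with reward $0$. The other has reward $1$ and leads to $\mathsf A$ with probability $\lambda^{-L}$, and otherwise to $\mathsf B$. This is a staircase with one step and range $L$.

Applying Lemma 4 $m$ times gives a staircase with $w=2b^m-1$ steps, range $E\le(5b)^mL$, and $O(bm)$ actions. All its heights are at most $3m+1=L-2$.

*The SMDP.* We use $L$ copies of the staircase, so that each copy has time to adjust its actions while the others are in use. Index them by $l=0,\dots,L-1$, and identify every terminal $\mathsf B$ with $s$.

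Terminal $\mathsf A$ of copy $l$ has one action, with reward $0$ and time $\lambda^{-l}$, which leads to $s$. State $s$ has $L$ actions, each with reward $0$. Action $l$ leads to the output of copy $l$ with probability $\lambda^{-l}$, and otherwise to $s$.

Let $g(i)$ be the height of $i$, with $g=0$ at all terminals, including $s$. Put $\zeta=\lambda^{-E-2L}$. The remaining transition times are

$$y(i,a)=\zeta\Big(g(i)-\sum_jp(i,a,j)g(j)\Big),\qquad y(s,l)=\zeta\Big(L-\sum_jp(s,l,j)g(j)\Big),$$

where $i$ is nonterminal. These times lie in $[\zeta,L\zeta]$. Under every policy, their expected sum until the next visit to $s$ telescopes to $\zeta g(i)$ from $i$, and to $\zeta L$ from $s$.

Consequently, at a nonterminal node $i$ of copy $l$, the $Q$-factors of $\pi$ are its network $Q$-factors at $x=\lambda^{-l}\rho_\pi$, less the common amount $\rho_\pi\zeta g(i)$. Within that copy, the direct rule is therefore greedy improvement in the network at this $x$.

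*Settling of a copy.* For $k\le w$, call a copy *$k$-correct* if its current actions attain $\varphi_i$ throughout $I_k$ at every node $i$. The value of fixed actions is affine in $x$ and at most $\varphi_i$. Also, if $x\in I_k$, then $x/2$ and $2x$ lie in $I_k$. By Condition 1, attaining $\varphi_i$ at one point of $I_k$ thus implies attaining it on all of $I_k$.

By induction on height, after $j$ consecutive improvement steps with arguments in $I_k$, all nodes of height at most $j$ attain their optimal values on $I_k$. A copy is therefore $k$-correct after $L-2$ such steps. A $k$-correct copy remains so under further steps with arguments in $I_k$.

*The run.* Number the policies from $t=0$. Start with all copies $1$-correct and with action $0$ at $s$. Write $t=(k-1)L+l$, where $1\le k\le w$ and $0\le l<L$.

We claim that at time $t$, state $s$ uses action $l$ and copy $l$ is $k$-correct. The claim implies

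$$\rho_t=\frac{\lambda^{-l}v_k}{\lambda^{-2l}\tau_k+\zeta L}>0,\qquad \deg\rho_t=d_k+l. \tag{21}$$

It holds for $t=0$. Suppose that it holds before some time $t\ge1$. At each of the preceding $L-1$ times that exist, the argument of copy $l$ has degree $d_k+l'-l$ with $l'<l$, or degree $d_{k-1}+l'-l$ with $l'>l$. By Condition 3, all these arguments lie in $I_k$. Copy $l$ is therefore $k$-correct at times $t-1$ and $t$. For $k=1$, this uses the choice of initial policy.

It follows that

$$Q_{t-1}(s,l)=\lambda^{-l}v_k-\rho_{t-1}(\lambda^{-2l}\tau_k+\zeta L).$$

Since $\deg\rho_{t-1}<d_k+l$, this $Q$-factor is positive and has degree $\deg v_k-l$.

The action currently used at $s$ has $Q$-factor zero. Every other action $j\ne l$ has $Q$-factor at most $\lambda^{-j}\varphi(\lambda^{-j}\rho_{t-1})$. There are two possibilities.

- If $j>l$, the argument of $\varphi$ lies in $I_k$, and the bound has degree $\deg v_k-j$.
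- If $j<l-1$, the argument lies in $I_{k+1}$, and the bound has degree at most $\deg v_k-L$.

So action $l$ is the unique maximizer, which proves the claim. By (21), the run contains at least $wL\ge b^m$ distinct policies.

*A numerical value for $\lambda$.* All data are Laurent polynomials in $\lambda$ with integer coefficients. Define the norm of such a polynomial as the sum of the absolute values of its coefficients. This norm is submultiplicative. For each action, the norms of its reward, time, and probabilities sum to at most an integer $\Gamma=O(bm)$.

At most $L$ jumps occur between visits to $s$, so each $R_\pi(i)$ and $T_\pi(i)$ has norm at most $\Gamma^L$. Let $\pi'$ agree with $\pi$ except that $\pi'(i)=a$. By acyclicity,

$$T_\pi(s)Q_\pi(i,a)=T_\pi(s)R_{\pi'}(i)-R_\pi(s)T_{\pi'}(i).$$

Every comparison of $Q$-factors is thus decided by the sign of an integer Laurent polynomial of norm at most $4\Gamma^{2L}$. A nonzero polynomial of this kind has the sign of its leading coefficient once $\lambda$ exceeds its norm.

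Setting $\lambda=5\Gamma^{2L}$ therefore gives an SMDP with rational data, valid probabilities, and the same comparisons. Its transition times lie in $[\zeta,1]$, so

$$\log\kappa\le(E+2L)\log\lambda=O\big((5b)^mm^2\log(bm)\big).$$

*Reduction to $K=2$.* We finish with a diagonal scaling of the kind used by Akian and Gaubert (2013). Put $\ell(s)=0$ and $\ell(i)=L-1-g(i)$ for $i\ne s$. Every transition to a state other than $s$ increases $\ell$.

For $j\ne s$, multiply $p(i,a,j)$ by $2^{\ell(i)-\ell(j)}$, and assign the removed probability to $s$. Multiply $r(i,a)$ and $y(i,a)$ by $2^{\ell(i)}$. Then $R_\pi(i)$, $T_\pi(i)$, and $Q_\pi(i,a)$ are all multiplied by $2^{\ell(i)}$, and $\rho_\pi$ is unchanged. The run is therefore the same.

The ratio $\kappa$ grows by a factor of at most $2^L$. Every jump now leads to $s$ with probability at least $1/2$, so Assumption A(2) holds. □
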